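# When to Go Global: Exact Communication Exponents for Monitoring Sharded Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

On-demand variants of sharded Muon must judge whether a full orthogonalization is worth its communication. Under the standard smoothness bound, the decrease guaranteed by a full update is proportional to the squared nuclear norm of the gradient. We determine how many bits $K$ ranks must exchange to estimate this norm within a factor $\alpha$. We consider one worst-case normalized matrix with $m\times d$ shards, shared randomness, and unlimited interaction and local computation. The parameters $K$ and $\alpha$ are fixed while $n=\min\{m,d\}$ grows.

We exhibit thresholds $\sqrt K=\alpha_1\ge\alpha_2\ge\cdots\to1$ such that the optimal cost is $n^{1-1/D}$, up to polylogarithmic factors, whenever $\alpha_{D+1}<\alpha<\alpha_D$. Away from the thresholds, the exponent is therefore one of $0,\frac12,\frac23,\frac34,\dots$. The thresholds satisfy $\alpha_D^2-1=\Theta(K/D)$. Every fixed accuracy is thus attainable with $o(n)$ bits, at any condition number. However, monitors with at most $\sqrt n/\log^6n$ bits misjudge the guaranteed decrease by a factor $\Omega(K)$ in the worst case.

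## 1 Introduction

Muon replaces a matrix gradient or momentum by its polar factor (Jordan et al., 2024). When the matrix is sharded, the ranks can orthogonalize their own blocks for free or pay to orthogonalize the whole matrix. MuonBP pays periodically (Khaled et al., 2025). Muon-LoGo pays when the variation of the shards' spectral norms is unusually large (Shen and Li, 2026).

An on-demand method needs a signal that is both informative and much cheaper than the update it triggers. Shen and Li compare four scalar signals empirically, and their reference-error analysis takes calibration of the signal as an assumption. This raises a question about all possible signals. *How much communication does it take to learn what a full update would gain?*

We answer this question for the gain guaranteed by the descent inequality. Our contributions are the following, for a fixed number $K\ge2$ of ranks.

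- We determine the exact communication exponent of $\alpha$-approximating the nuclear norm of a sharded matrix, for every fixed $\alpha$ outside a discrete set of thresholds. The lower bound holds for all randomized interactive protocols.
- We identify the information available at each cost. Traces of products of $D+1$ local projections can be estimated with $\widetilde O(n^{1-1/D})$ bits. With slightly fewer bits, no protocol distinguishes suitable random enlargements of two matrices whose traces agree up to length $D$.
- We locate the thresholds up to absolute constants in $\alpha_D^2-1$. It follows that, in the worst case, scalar signals improve on the trivial estimate by at most a constant factor.

## 2 Related Work

**Sharded orthogonalization.** Khaled et al. (2025) and Shen and Li (2026) analyze mixtures of full and blockwise steps. Liu et al. (2026) give a criterion for the two updates to coincide exactly. CacheMuon uses a residual to decide when to refresh a cached transform (Dev et al., 2026). We study the communication cost of making such a decision.

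**Spectral sums under communication constraints.** Zhang, Wainwright and Jordan (2015) estimate the generalized rank of a distributed matrix using polynomial filters and near-linear communication. Li and Woodruff (2016) prove almost linear one-pass lower bounds for Schatten norms. Assadi and N (2021) prove streaming lower bounds for rank that weaken as the number of passes grows. Yang (2026) gives near-optimal bounds for linear sketches of Schatten norms. Arunachalam, Girish and Lifshitz (2023) prove an interactive $\Omega(\sqrt n)$ bound for the trace of a product of four unitaries. These results do not determine the cost of nuclear-norm approximation under unrestricted interaction.

**Techniques.** Our trace estimator is essentially the multi-pass sketch of Braverman et al. (2018). Constructing moment-matched distributions by duality is standard (Wu and Yang, 2016). Klartag and Regev (2011) use hypercontractivity to control random sections of large sets. The idea of *cleaning* a protocol, by revealing high-variance directions before a martingale analysis, is due to Girish, Sinha, Tal and Wu (2023), who treat Fourier levels one and two. We apply it at every fixed level, together with a level inequality for randomly rotated inputs and the Rademacher–Menshov dyadic decomposition.

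## 3 Background and Motivation

Let $M=[M_1,\dots,M_K]$, where rank $k$ holds $M_k\in\mathbb R^{m\times d}$. Put $n=\min\{m,d\}$ and $\operatorname{loc}(M)=\sum_k\|M_k\|_*$. Dualizing $\max_k\|X_k\|_{\rm op}\le\|X\|_{\rm op}\le\sqrt K\max_k\|X_k\|_{\rm op}$ gives

$$\operatorname{loc}(M)/\sqrt K\le\|M\|_*\le\operatorname{loc}(M).\tag{1}$$

**The gain of a full update.** Suppose that $M$ is the gradient of a loss with smoothness constants $L_{\rm op}$ and $L_{\rm B}$ in the full and block geometries. With optimal stepsizes, exact full and blockwise steps guarantee decreases of

$$\frac{\|M\|_*^2}{2L_{\rm op}}\qquad\text{and}\qquad\frac{\operatorname{loc}(M)^2}{2L_{\rm B}}.$$

One scalar per rank gives $\operatorname{loc}(M)$. By (1), this leaves the first guarantee uncertain by a factor $K$.

**Monitors.** The ranks write bits on a common blackboard, with free shared randomness and unlimited local computation. The cost is the worst-case total number of bits. We assume $1\le\operatorname{loc}(M)\le2$, which one scalar all-reduce and a rescaling achieve. An *$\alpha$-monitor* produces from the blackboard a number $\widehat\nu$ such that, for every such $M$,

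$$\Pr\big[\|M\|_*\le\widehat\nu\le\alpha\|M\|_*\big]\ge2/3.$$

It estimates the guaranteed decrease within a factor $\alpha^2$.

## 4 Method

### 4.1 Overlap signal

A *letter* is a pair $a=(k,s)$ with $s>0$. Its owner is $k$ and its value is $s_a=s$. Let $P_a$ project onto the left singular space of $M_k$ for the singular value $s$, with $P_a=0$ if there is none. The *multiplicity* of $a$ is $r_a=\operatorname{tr}P_a$. The *order-$D$ profile* of $M$ is the family

$$\operatorname{tr}(P_{a_1}\cdots P_{a_j}),\qquad1\le j\le D.$$

Order one records the local spectra. Higher orders record how the shards overlap. Define

$$\alpha_D=\sup\left\{\frac{\|B\|_*}{\|B'\|_*}:\ B,B'\ne0\text{ have the same order-}D\text{ profile}\right\}.\tag{2}$$

The supremum ranges over matrices with $K$ shards of any size, so $\alpha_D$ depends only on $K$ and $D$. The sequence is nonincreasing. Comparing $K$ orthonormal columns with $K$ equal unit columns, and using (1), gives $\alpha_1=\sqrt K$.

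### 4.2 Sketched traces

Let $b=\lceil n^{1-1/D}\rceil$. Draw a shared $x\sim\mathcal N(0,I_m)$ and shared independent $m\times b$ matrices $G_i$ with $\mathcal N(0,1/b)$ entries. For a word of length $2\le j\le D+1$, the ranks evaluate

$$X=x^\top P_{a_1}G_1G_1^\top P_{a_2}\cdots G_{j-1}G_{j-1}^\top P_{a_j}x\tag{3}$$

from right to left. Each message has at most $b$ coordinates.

### 4.3 Scale windows and decoding

**Algorithm 1** (parameters $D$ and small constants $\eta,\eta'>0$).

1. Each rank deletes its singular values below $\eta/n$, rounds the rest down to powers of $1+\eta$, and announces the multiplicities.
2. Fix a power $Q\ge1/\eta$ of $1+\eta$ and group the values into bands $[Q^i,Q^{i+1})$. Delete the residue class of bands modulo $\lceil1/\eta\rceil$ that contributes least to $\operatorname{loc}$.
3. The remaining runs of bands form windows $[l_w,u_w)$ with $l_{w+1}=Qu_w$. Let $M^w$ keep the local singular components in window $w$, and let $r_w$ be its largest multiplicity.
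4. In each nonempty window, estimate the order-$(D+1)$ profile within $\eta'r_w$ by repeating (3).
5. Let $\widehat\nu_w$ be the supremum of the nuclear norms of all matrices with the multiplicities of $M^w$ whose profiles lie within $\eta'r_w$ of the estimates.
6. Output $\sum_w\widehat\nu_w+(K+4)\eta$.

## 5 Theoretical Analysis

Appendix A states the auxiliary results, and Appendix B contains all proofs.

### 5.1 Communication exponents

**Theorem 1 (Matching bounds).** *Fix $K\ge2$, $D\ge1$ and $\alpha>1$, and let $n$ be sufficiently large.*

1. *If $\alpha>\alpha_{D+1}$, then Algorithm 1 with suitable $\eta,\eta'$ is an $\alpha$-monitor with $O(n^{1-1/D}\log^3n)$ bits and $D+2$ rounds.*
2. *If $\alpha<\alpha_D$ and $D\ge2$, then every $\alpha$-monitor uses more than $n^{1-1/D}/\log^6n$ bits, with any number of rounds.*

**Theorem 2 (Location of the thresholds).** *There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $D\ge1$,*

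$$cK/D\le\alpha_D^2-1\le CK/D.$$

**Corollary 1 (Exact exponent).** *Fix $K\ge2$ and $\alpha\in(1,\sqrt K)\setminus\{\alpha_2,\alpha_3,\dots\}$. Let $D$ be the integer with $\alpha_{D+1}<\alpha<\alpha_D$. The optimal cost of an $\alpha$-monitor is $n^{1-1/D}$ up to polylogarithmic factors, and $D=\Theta(K/(\alpha^2-1))$.*

The corollary is immediate from the two theorems. For $D=1$, the only lower bound needed is one bit, which is necessary because $\alpha<\sqrt K$.

Taking $D=2$ shows that $\sqrt n/\log^6n$ bits cannot achieve a fixed $\alpha^2<1+cK/2$ for large $n$. This covers every signal made of a fixed number of $O(\log n)$-bit scalars, including the four signals tested by Shen and Li.

### 5.2 Indistinguishable matrices

The lower bound follows from a statement that does not involve the nuclear norm.

Fix a matrix $B$ with $d_0$ rows, and let $\mathcal A$ be its set of letters of positive multiplicity. Let $U_a\in\mathbb R^{d_0\times r_a}$ be an orthonormal basis for the range of $P_a$. For $0<\eta<1$, set

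$$T=\left\lfloor\frac{\eta^2n}{d_0+|\mathcal A|}\right\rfloor,\qquad N=\lceil\eta T\rceil.$$

Draw independent standard Gaussian matrices $Z_1,\dots,Z_T\in\mathbb R^{n\times d_0}$ and $\Xi_a\in\mathbb R^{n\times(N-r_a)}$, and independent Haar orthogonal matrices $O_a$. Give the owner of $a$ the columns

$$s_a\,[Z_1U_a,\dots,Z_TU_a,\Xi_a]\,O_a,\tag{4}$$

and pad the shards with zeros. Call this distribution $\mathcal D_{n,\eta}(B)$. It embeds $T$ copies of $B$ and a small proportion of private columns.

**Theorem 3 (Equal profiles are indistinguishable).** *Fix $D\ge2$, $\eta\in(0,1)$, and nonzero matrices $B,B'$ with the same number of rows and the same order-$D$ profile. For every protocol with at most $n^{1-1/D}/\log^6n$ bits, the transcripts on $\mathcal D_{n,\eta}(B)$ and $\mathcal D_{n,\eta}(B')$ have total variation distance $O((\log n)^{-1/2})$.*

The proof exchanges one copy at a time. Equal profiles cancel all terms of order at most $D$ in a Hermite expansion. The next term has size at most about $(b/n)^{(D+1)/2}$ for a $b$-bit protocol, which alone would give the exponent $1-2/(D+1)$. A martingale argument saves a further factor $\sqrt b$ and gives the exact exponent.

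## 6 Conclusion

For fixed $K$ and fixed accuracy, the guaranteed gain of a full update can be estimated with $o(n)$ bits. Away from the thresholds, the exponent is set by the shortest products of local projections whose traces determine the nuclear norm to that accuracy. Unlimited interaction does not improve on the exponent of a sequential sketch.

## 7 Limitations

The results are asymptotic and worst-case, and we report no experiments. They concern one matrix at one step, so they do not rule out savings from correlation across training steps. We study the guaranteed decrease, which differs from both the realized decrease and the directional error in Shen and Li's calibration assumption.

Step 5 of Algorithm 1 is not claimed to be computationally efficient. We do not determine the exponent at the thresholds or their exact values for $D\ge2$. Consecutive thresholds may coincide, so some exponents may be skipped.

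## A Auxiliary Theoretical Results

Constants may depend on the fixed parameters and matrices but not on $m,d,n,N$ or $b$. In the proof of Theorem 2 they are absolute. We write $\mathsf n_M(t)$ for the number of singular values of $M$ above $t$, so $\|M\|_*=\int_0^\infty\mathsf n_M(t)\,dt$.

### A.1 Standard facts

Let $\mathcal H_j$ be the span of the Hermite polynomials of total degree exactly $j$. Function norms are taken under the standard Gaussian measure $\gamma$. In (F1) and (F3), $z_1,\dots,z_q$ are jointly Gaussian and each is standard.

- **(F1)** If $h_i\in\mathcal H_{j_i}$ and $\sum_i j_i$ is even, then $\mathbb E\prod_ih_i(z_i)$ is a homogeneous polynomial of degree $\frac12\sum_ij_i$ in the cross-covariances between distinct $z_i$. This is the diagram formula (Janson, 1997, Chapter 3).
- **(F2)** For $h\in\mathcal H_j$ and $p\ge2$, $\|h\|_p\le(p-1)^{j/2}\|h\|_2$ (Janson, 1997, Chapter 5).
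- **(F3)** If the joint covariance is at most $2I$, then $\mathbb E\prod_i|h_i(z_i)|\le\prod_i\|h_i\|_2$ (Chen, Dafnis and Paouris, 2015, Theorem 1(i)).
- **(F4)** If $G$ is $N\times r$ with $r\le N$ and independent $\mathcal N(0,1/N)$ entries, then $\Pr[\max_i|\sigma_i(G)-1|>\sqrt{r/N}+u]\le2e^{-Nu^2/2}$ (Davidson and Szarek, 2001).
- **(F5)** For Haar orthogonal $O$, the moment $\mathbb E\prod_{l\le p}O_{i_lj_l}$ vanishes for odd $p$. For even $p$, it is a fixed linear combination of products $\delta_\pi(i)\delta_{\pi'}(j)$, where $\pi,\pi'$ are pairings and $\delta_\pi$ requires paired indices to agree (Collins and Śniady, 2006).

### A.2 Estimation and stability

**Lemma 1 (Trace estimation).** *Fix $\eta'>0$. Suppose that $j\le D+1$ projections, each known to some rank, have matrix rank at most $r$, where $1\le r\le n$. The trace of their product can be estimated within $\eta'r$ using $O(n^{1-1/D}\log^2n)$ bits and $D+1$ rounds, with failure probability $O(n^{-1}\log n)$.*

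**Lemma 2 (Stability).** *Fix $D$ and a finite set of letters. There is a constant $C_\star$ with the following property. If $M,M'$ use only these letters, have equal multiplicities, and have order-$D$ profiles that differ by at most $t>0$ in each entry, then*

$$\|M\|_*\le\alpha_D\|M'\|_*+C_\star t.$$

### A.3 The one-copy problem

Fix $B,B'$ as in Theorem 3, with bases $U_a,U'_a$. Their letters and multiplicities agree. Throughout, $N$ is sufficiently large.

Under the law $\mathbb P_U$, rank $k$ receives the concatenation $Y_k$ of the $n\times N$ matrices $[ZU_a,\Xi_a]O_a$ over its letters. Here $Z\in\mathbb R^{n\times d_0}$ is one common standard Gaussian matrix, and each $O_a$ is Haar in $O(N)$. Define $\mathbb P_{U'}$ likewise.

Let $U^{(k)}$ concatenate the $U_a$ owned by $k$. Its columns are orthonormal, so $z=ZU^{(k)}$ is standard Gaussian. The pair $(Y_k,z)$ has the law of $(Y,YV)$, where $Y$ is standard Gaussian and $V$ is independent of $Y$. The matrix $V$ is block diagonal, with independent uniform orthonormal $N\times r_a$ frames as blocks.

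For a function $h$ and an input set $A$ with $\gamma(A)>0$, define

$$\bar h(Y)=\mathbb E_Vh(YV),\qquad\rho_A(z)=\frac{\Pr[Y\in A\mid YV=z]}{\gamma(A)}.$$

Then

$$\langle\rho_A,h\rangle=\mathbb E[\bar h(Y)\mid Y\in A].\tag{5}$$

Write $\rho^{[j]}$ for the component of $\rho$ in $\mathcal H_j$. The law of $V$ is invariant under right multiplication by $\prod_aO(r_a)$. Hence $\rho_A$ and its components are invariant too. In particular, $\rho_A^{[j]}=0$ for odd $j$, and $\bar h=0$ for odd $h$.

**Lemma 3 (Frame averaging).** *There is a constant $C_0$ such that, for $j\ge1$, even $q\ge2$ with $qj\le N/\log^2N$, and $h\in\mathcal H_j$,*

$$\|\bar h\|_q\le(C_0qj/N)^{j/4}\|h\|_2.$$

*For $q=2$, the same bound holds for all $h\in\bigoplus_{i\ge j}\mathcal H_i$.*

Let $\beta$ be an integer with $\log^3N\le\beta\le2N^{1-1/D}$. Set

$$\delta=(4C_0\beta/N)^{1/4},\qquad J=8D,\qquad w(A)=\gamma(A)^{-1/(2\beta)}.$$

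Call $A$ *large* if $\gamma(A)\ge e^{-\beta}$, and *small* otherwise. Large sets have $w(A)\le2$.

**Lemma 4 (Level inequalities).**

1. *For $1\le j\le\beta$, $\|\rho_A^{[j]}\|_2\le(w(A)\delta)^j$. If $j\le J$, the same quantity bounds $\mathbb E[\bar h^4\mid A]^{1/4}$ for unit $h\in\mathcal H_j$.*
2. *If $A$ is large, then $\|\rho_A-\rho_A^{[\le J]}\|_K\le N^{-2}$ and $\|\rho_A\|_K\le3$.*

**Lemma 5 (One copy).** *Let $1\le b\le N^{1-1/D}/\log^3N$. The transcripts of a $b$-bit protocol under $\mathbb P_U$ and $\mathbb P_{U'}$ have total variation distance at most*

$$\frac C{N^2}+\frac{C\log N}{\sqrt b}\left(\frac{b\log^3N}{N}\right)^{(D+1)/2}.$$

## B Proofs

### B.1 Proof of Lemma 1

For $j=1$, the owner announces the trace. For $j\ge2$, use (3) and write $P_i=P_{a_i}$. For fixed vectors $u,v$, the variable $u^\top G_iG_i^\top v$ has mean $u^\top v$ and variance at most $2|u|^2|v|^2/b$.

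Put $v_j=P_jx$ and $v_i=P_iG_iG_i^\top v_{i+1}$. Summing over an orthonormal basis of the range of $P_i$ gives

$$\mathbb E_{G_i}|v_i|^2\le(1+2r/b)|v_{i+1}|^2.$$

The variables $X_i=x^\top P_1\cdots P_{i-1}v_i$ form a martingale as $i$ decreases, ending at $X_1=X$. The first term $X_j$ has mean $\operatorname{tr}(P_1\cdots P_j)$ and variance at most $2r$. The increment $X_i-X_{i+1}$ has conditional variance at most $2|P_1x|^2|v_{i+1}|^2/b$. Since $\mathbb E|P_1x|^2|P_jx|^2\le3r^2$,

$$\operatorname{Var}X\le2r+\frac{6Dr^2}{b}\Big(1+\frac{2n}b\Big)^{D-1}=O(r^2).$$

A median of means of $O(\log n)$ parallel copies has error at most $\eta'r/2$ except with probability $1/n$.

It remains to round the messages. The variable $X$ is a product of the factors $x^\top P_1G_1$, $G_{i-1}^\top P_iG_i$ and $G_{j-1}^\top P_jx$. Each has expected squared Frobenius norm at most $n$, so its norm exceeds $n$ with probability at most $1/n$. Outside these events, $O(\log n)$ bits per coordinate give total rounding error at most $1/n$. ∎

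### B.2 Proof of Lemma 2

Let $\mu(M)$ be the profile, now a finite-dimensional vector. Both $\mu$ and the nuclear norm are additive under shardwise direct sums.

Consider all curves $M(s)=[e^{sS_1}M_1,\dots,e^{sS_K}M_K]$, where $M$ uses the given letters and each $S_k$ is skew-symmetric. Let $\mathcal V$ be the span of the velocities $\frac d{ds}\mu(M(s))$.

Suppose that $M,M'$ have equal multiplicities. After padding with zero rows, the projections of each shard of $M$ are conjugate to those of $M'$ by one special orthogonal matrix. Integrating along a curve gives $v:=\mu(M)-\mu(M')\in\mathcal V$. If $\mathcal V=0$, then (2) finishes the proof.

Otherwise, choose curves whose velocities at zero form a basis of $\mathcal V$. Let $F(s_1,\dots,s_p)$ be their direct sum. By the inverse function theorem, $\mu(F(s))-\mu(F(0))$ covers a closed sup-norm ball of some radius $r_0>0$ in $\mathcal V$.

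For a positive integer $T$, put $T'=\lceil Tt/r_0\rceil$ and choose $s$ with $\mu(F(s))-\mu(F(0))=Tv/T'$. The matrices

$$M^{\oplus T}\oplus F(0)^{\oplus T'}\qquad\text{and}\qquad M'^{\oplus T}\oplus F(s)^{\oplus T'}$$

have equal profiles. Hence

$$T\|M\|_*\le\alpha_D\big(T\|M'\|_*+T'\operatorname{loc}(F(0))\big).$$

Divide by $T$ and let $T\to\infty$. ∎

### B.3 Proof of Lemma 3

Let $V_1,\dots,V_q$ be independent copies of $V$. Then $\mathbb E\bar h^q=\mathbb E\prod_ih(YV_i)$. Given the frames, the rows of $[YV_1,\dots,YV_q]$ are independent with covariance $I+\Delta$. The matrix $\Delta$ has zero diagonal blocks and off-diagonal blocks $V_i^\top V_l$.

Put $\epsilon=\|\Delta\|_{\rm op}$ and $p=qj/2$. If $\epsilon>0$, then $I+\Delta/\epsilon$ is a covariance matrix bounded by $2I$. By (F1), the conditional expectation of the product is $\epsilon^p$ times its value under this covariance. If $\epsilon=0$, it vanishes. Thus (F3) gives

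$$\|\bar h\|_q^q\le\mathbb E\epsilon^p\,\|h\|_2^q.\tag{6}$$

The matrix $\Delta$ splits over the finitely many letters, so it suffices to bound $\mathbb E\epsilon^p$ for one letter of multiplicity $r$. Write $V_i=G_i(G_i^\top G_i)^{-1/2}$, where $G=[G_1,\dots,G_q]$ is $N\times qr$ as in (F4). Let $t=\max_i|\sigma_i(G)-1|$.

If $t\le1/2$, the singular values of $[V_1,\dots,V_q]$ lie between $\frac{1-t}{1+t}$ and $\frac{1+t}{1-t}$, so $\epsilon\le16t$. In all cases $\epsilon\le q$. By (F4),

$$\mathbb E\epsilon^p\le\big(C(q+p)/N\big)^{p/2}+2q^pe^{-N/32}.$$

Since $qj\le N/\log^2N$, the second term is at most $N^{-p/2}$. Hence $\mathbb E\epsilon^p\le(C_0qj/N)^{p/2}$, which proves the first claim.

For $q=2$ we have $\epsilon\le1$, so the bound (6) is nonincreasing in the degree. Averaging maps each $\mathcal H_i$ into the Hermite space of the same degree in $Y$. Orthogonality gives the second claim. ∎

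### B.4 Proof of Lemma 4

Take $q=2\lceil\beta/j\rceil$, so that $qj\le4\beta$ and $1/q\le j/(2\beta)$. For unit $h\in\mathcal H_j$, Lemma 3 gives

$$\mathbb E[|\bar h|^q\mid A]^{1/q}\le\gamma(A)^{-1/q}\|\bar h\|_q\le(w(A)\delta)^j.$$

Part 1 follows from (5) and the fact that $q\ge4$ when $j\le J$.

Now let $A$ be large. By (F2), $\|\rho_A^{[j]}\|_{2K}\le(2\sqrt{2K}\,\delta)^j$ for $j\le\beta$. Since $\delta=O(N^{-1/(4D)})$, these bounds sum to at most $2$ over $0\le j\le\beta$. They sum to $o(N^{-2})$ over $J<j\le\beta$.

Let $f=\rho_A^{[>\beta]}$. Since $0\le\rho_A\le e^\beta$, we have $\|f\|_{2K}\le2e^\beta$. By (5) and the second claim of Lemma 3,

$$\|f\|_2^2=\mathbb E[\bar f\mid A]\le e^{\beta/2}\delta^\beta\|f\|_2.$$

Cauchy–Schwarz gives $\|f\|_K^K\le\|f\|_2\|f\|_{2K-2}^{K-1}$. Therefore $\|f\|_K\le2(e\delta^{1/K})^\beta=o(N^{-2})$, which proves part 2. ∎

### B.5 Proof of Lemma 5

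By convexity, assume that the protocol is deterministic. Set $\beta=\lceil b\log^3N\rceil$. Each node of a protocol tree corresponds to a product set $A_1\times\dots\times A_K$.

Let $\mathbb P_0$ be the law of independent standard Gaussian inputs. Under $\mathbb P_U$, the inputs are independent given $Z$. Hence

$$\mathbb P_U(\text{node})=\mathbb P_0(\text{node})\,\Phi_U,\qquad\Phi_U=\mathbb E_Z\prod_k\rho_{A_k}(ZU^{(k)}).\tag{7}$$

All three laws have standard Gaussian marginals, so nodes with some $\gamma(A_k)=0$ can be ignored.

**Step 1: cleaning.** Call a set $A$ *clean* if

$$\operatorname{Var}(\bar h(Y)\mid Y\in A)\le\delta^{2j}\|h\|_2^2/b\quad\text{for all }h\in\mathcal H_j,\ 1\le j\le J.\tag{8}$$

The whole space is clean. This is trivial for odd $j$ and follows from Lemma 3 with $q=2$ for even $j$.

Extend the protocol as follows. After each original bit, the speaker checks its current set. While that set is not clean, the speaker takes a unit $h\in\mathcal H_j$ that violates (8), chosen as a function of the transcript. It announces $\xi=\bar h(Y_k)/\delta^j$, rounded to a multiple of $1/N$ and clipped to $[-N,N]$.

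Abort as soon as some set is small or $\lceil b\log^{3/2}N\rceil$ cleaning messages have been sent. The extended tree has at most

$$2^b(2N^2+1)^{\lceil b\log^{3/2}N\rceil}\le e^{\beta/2}$$

leaves. Unless it aborts, its transcript determines the original transcript.

**Step 2: aborts are rare.** Under each of the three laws, the leaves with a small set have total probability at most $e^{\beta/2}e^{-\beta}\le N^{-2}$.

At a leaf, $\prod_kw(A_k)=\mathbb P_0(\text{leaf})^{-1/(2\beta)}$. From a node whose sets are all large,

$$\mathbb E_0\big[\mathbb P_0(\text{leaf})^{-1}\mid\text{node}\big]\le e^{\beta/2}/\mathbb P_0(\text{node})\le e^{(K+1)\beta}.$$

Jensen's inequality therefore gives, for the sets at the final leaf,

$$\mathbb E_0\Big[\prod_kw(A_k)^{2J}\ \Big|\ \text{node}\Big]\le e^{(K+1)J}.\tag{9}$$

By (5), each $\rho_{A_k}^{[j]}$ is a vector-valued martingale under $\mathbb P_0$. Thus

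$$\Psi=\sum_k\sum_{j=1}^J\delta^{-2j}\|\rho_{A_k}^{[j]}\|_2^2$$

is a nonnegative submartingale. By Lemma 4 and (9), its conditional expected final value is $O(1)$ from every node whose sets are all large.

At a cleaning message, $\xi$ has conditional variance above $1/b$. Its conditional fourth moment is bounded by Lemma 4, so rounding and clipping cause mean squared error $O(N^{-2})$. The conditional mean of $\xi$ given the message therefore has variance at least $1/(2b)$. By (5), the expected increase of $\Psi$ is at least this variance.

It follows that the expected number of further cleaning messages is $O(b)$ from every such node. By Markov's inequality, another $Cb$ cleaning messages occur with conditional probability at most $1/2$. Iterating, the cap is reached with $\mathbb P_0$-probability at most $N^{-2}$.

At leaves with only large sets, Hölder's inequality and Lemma 4 give $\Phi_U,\Phi_{U'}\le3^K$. Hence the abort probability is $O(N^{-2})$ under $\mathbb P_U$ and $\mathbb P_{U'}$ as well.

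**Step 3: low orders cancel.** Define the multilinear form

$$\Lambda(h_1,\dots,h_K)=\mathbb E\prod_kh_k(ZU^{(k)})-\mathbb E\prod_kh_k(ZU'^{(k)}).$$

By (7), Step 2, Lemma 4(2) and Hölder's inequality, the required distance is at most

$$O(N^{-2})+\sum_{0\le j_1,\dots,j_K\le J}\mathbb E_0\Big|\Lambda\big(\rho_{A_1}^{[j_1]},\dots,\rho_{A_K}^{[j_K]}\big)\Big|,\tag{10}$$

where the sets are those at the leaf of the extended protocol. Only even $j_k$ contribute. Put $|j|=\sum_kj_k$.

We claim that terms with $|j|\le2D$ vanish. By (F1), $\mathbb E\prod_k\rho_{A_k}^{[j_k]}(ZU^{(k)})$ is a polynomial of degree $|j|/2$ in the entries of the blocks $U_a^\top U_{a'}$. Its coefficients do not depend on $U$. Its value is unchanged when each $U_a$ is multiplied on the right by an orthogonal matrix.

Average over independent Haar choices of these matrices. By (F5), each monomial becomes a fixed linear combination of complete contractions of its blocks. Such a contraction is a product of terms

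$$\operatorname{tr}\big(U_{a_1}^\top U_{a_2}\,U_{a_2}^\top U_{a_3}\cdots U_{a_i}^\top U_{a_1}\big)=\operatorname{tr}(P_{a_1}\cdots P_{a_i}),\qquad i\le D.$$

These traces agree for $B$ and $B'$, which proves the claim. The remaining terms have $|j|\ge2D+2$.

**Step 4: the martingale bound.** Fix one remaining term. Treat an original bit and its subsequent cleaning messages as one time step. Freeze the process after it ends or aborts, and pad the horizon to a power of two $b'\le2b$. Let $\mathcal F_t$ be the transcript after step $t$.

Let $x_{k,t}$ be $\rho_{A_k}^{[j_k]}$ at time $t$, and put $X_t=\Lambda(x_{1,t},\dots,x_{K,t})$. Then $X_0=0$. Define $R_{k,t}\in\mathcal H_{j_k}$ by

$$\langle h,R_{k,t}\rangle=\Lambda(x_{1,t},\dots,x_{k-1,t},h,x_{k+1,t},\dots,x_{K,t}).$$

Only the speaker's vector changes in a step, and the speaker is determined by the past. Hence $R_{k,t}$ is a martingale and

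$$X_{b'}=\sum_{k:\,j_k>0}\ \sum_{t=1}^{b'}\langle x_{k,t}-x_{k,t-1},R_{k,t-1}\rangle.\tag{11}$$

Hölder's inequality and (F2) give $\|R_{k,t}\|_2\le C\prod_{l\ne k}\|x_{l,t}\|_2$. Lemma 4 and (9) then give

$$\mathbb E_0\|R_{k,b'}\|_2^2\le C\delta^{2(|j|-j_k)}.\tag{12}$$

At every time $s$, either all sets are clean or the process is frozen. By (5) and (8), every $\mathcal F_s$-measurable $g\in\mathcal H_{j_k}$ satisfies

$$\mathbb E_0\big[\langle x_{k,t}-x_{k,s},g\rangle^2\mid\mathcal F_s\big]\le\delta^{2j_k}\|g\|_2^2/b\qquad(t\ge s).\tag{13}$$

Write $\partial_I$ for the increment over a time interval $I$. Each pair of times $s<t$ lies in the left half $I$ and the right half $I'$ of exactly one dyadic interval. Expanding $R_{k,t-1}$ into its increments, the inner sum in (11) becomes

$$\langle x_{k,b'}-x_{k,0},R_{k,0}\rangle+\sum_{\text{dyadic scales}}\ \sum_{(I,I')}\langle\partial_{I'}x_k,\partial_IR_k\rangle.$$

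At a fixed scale, the summands are martingale differences. By (13), their sum has second moment at most

$$\frac{\delta^{2j_k}}b\sum_I\mathbb E_0\|\partial_IR_k\|_2^2\le\frac{\delta^{2j_k}}b\,\mathbb E_0\|R_{k,b'}\|_2^2\le\frac{C\delta^{2|j|}}b,$$

where the last step uses (12). The term containing $R_{k,0}$ obeys the same bound. There are $O(\log N)$ scales, so

$$\mathbb E_0|X_{b'}|\le C(\log N)\,b^{-1/2}\delta^{2D+2}.$$

The sum (10) has a bounded number of terms, and the lemma follows. ∎

### B.6 Proof of Theorem 3

In (4), replace $U$ by $U'$ one copy at a time. Consider the replacement of copy $i$.

The ranks can simulate the two adjacent distributions from the one-copy problem. They draw $Z_l$ for $l\ne i$ with shared randomness. The owner of each letter $a$ appends the corresponding columns to its input block, applies a fresh Haar rotation on the right, and multiplies by $s_a$. Invariance of Haar measure gives the correct law.

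Apply Lemma 5 with $b=\lfloor n^{1-1/D}/\log^6n\rfloor$. Since $T,N=\Theta(n)$, the sum of the $T$ distances is at most

$$O(1/n)+C\,b^{D/2}\,n^{-(D-1)/2}(\log n)^{1+3(D+1)/2}=O\big((\log n)^{(5-3D)/2}\big).$$

This is $O((\log n)^{-1/2})$ for $D\ge2$. ∎

### B.7 Proof of Theorem 1

**Upper bound.** Let $\widetilde M=\sum_wM^w$. The first deletion, the rounding and the second deletion change $M$ by at most $K\eta$, $2\eta$ and $2\eta$ in nuclear norm. Thus $\|M-\widetilde M\|_*\le(K+4)\eta$.

We have $\widetilde M\widetilde M^\top=\sum_wM^w(M^w)^\top$, so $\mathsf n_{\widetilde M}\ge\mathsf n_{M^w}$ for every $w$. Also $\|M^w\|_{\rm op}\le\sqrt Ku_w$ and $\operatorname{rank}M^w\le\operatorname{loc}(M^w)/l_w$. Integrating over the disjoint intervals $(\sqrt Ku_{w-1},\sqrt Ku_w]$ gives

$$\|\widetilde M\|_*\ge\sum_w\Big(\|M^w\|_*-\frac{\sqrt K}Q\operatorname{loc}(M^w)\Big)\ge\sum_w\|M^w\|_*-2\sqrt K\eta.$$

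The triangle inequality gives $\|\widetilde M\|_*\le\sum_w\|M^w\|_*$.

After division by $l_w$, all windows use the same finite set of letters. There are $O(\log n)$ nonempty windows. By Lemma 1, all estimates are accurate with probability $1-o(1)$, within the stated numbers of bits and rounds. On that event, Lemma 2 at order $D+1$ gives

$$\|M^w\|_*\le\widehat\nu_w\le\alpha_{D+1}\|M^w\|_*+2C_\star\eta'r_wl_w.$$

Choose $\eta'\le\eta/C_\star$ and note that $\sum_wr_wl_w\le2$. The output lies between $\|M\|_*$ and $\alpha_{D+1}\|M\|_*+C_K\eta$, where $C_K$ depends only on $K$. Since $\|M\|_*\ge K^{-1/2}$, a small enough $\eta$ suffices.

**Lower bound.** Choose $B,B'$ with equal order-$D$ profiles and $\|B\|_*>\alpha\|B'\|_*$. Pad them to the same number of rows. They satisfy $\operatorname{loc}(B)=\operatorname{loc}(B')$.

Up to zero padding and right rotations within shards, a sample from $\mathcal D_{n,\eta}(B)$ equals $GW$. Here

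$$W=\big([s_aU_a]_{a\in\mathcal A}\big)^{\oplus T}\oplus\bigoplus_as_aI_{N-r_a},$$

and $G$ is standard Gaussian with $n$ rows and at most $\eta^2n$ columns. By (F4), all singular values of $G/\sqrt n$ lie in $[1-2\eta,1+2\eta]$ with probability $1-o(1)$. On this event,

$$\|GW\|_*=(1+O(\eta))\,T\sqrt n\,\|B\|_*,\qquad\operatorname{loc}(GW)=(1+O(\eta))\,T\sqrt n\operatorname{loc}(B).$$

The same holds for $B'$.

Multiply both distributions by $3/(2T\sqrt n\operatorname{loc}(B))$ and fix a small $\eta$. With probability $1-o(1)$, both satisfy the normalization, and their nuclear norms lie in fixed intervals separated by a factor greater than $\alpha$. An $\alpha$-monitor distinguishes them with advantage $1/3-o(1)$. By Theorem 3, it uses more than $n^{1-1/D}/\log^6n$ bits. ∎

### B.8 Proof of Theorem 2

**Upper bound.** Put $\ell=D+1$. The Fejér kernel defines a polynomial $p$ of degree $D$, with $p(0)=0$, by

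$$p(\sin^2\theta)=1-\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2=\frac2{\ell^2}\sum_{u,v=1}^\ell\sin^2((u-v)\theta).$$

On $[0,1]$ it satisfies

$$c\min\{\ell^2x,1\}\le p(x)\le2\min\{\ell^2x,1\}.\tag{14}$$

The upper bound follows from $|\sin k\theta|\le|k\sin\theta|$ and $p\le1$. For the lower bound, use the sum when $\ell\theta\le\pi/2$, and use $\ell\sin\theta\ge\sqrt2$ otherwise.

On $[0,\pi/2]$, the derivative in $\theta$ is at most $C\min\{\ell,1/(\ell\theta^2)\}$ in absolute value. Hence $p$ has total variation $O(1)$ on $[0,1]$. Extend $p$ by the constant $p(1)$ for $x>1$.

Let $M,M'$ have equal order-$D$ profiles. Obtain $M_\tau$ by deleting all local singular values above $\tau$, and let $r(\tau)$ count them. Then $\int_0^\infty r(\tau)\,d\tau=\operatorname{loc}(M)=\operatorname{loc}(M')$. The matrix $S_\tau=M_\tau M_\tau^\top/(K\tau^2)$ is a linear combination of the $P_a$ and satisfies $0\preceq S_\tau\preceq I$. Therefore

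$$\operatorname{tr}p(S_\tau)=\operatorname{tr}p(S'_\tau).\tag{15}$$

*Case $\ell\ge K$.* We have $0\le\mathsf n_M-\mathsf n_{M_\tau}\le r(\tau)$. Bounded variation gives

$$\Big|\operatorname{tr}p\big(MM^\top/(K\tau^2)\big)-\operatorname{tr}p(S_\tau)\Big|\le Cr(\tau).$$

The first trace integrates over $\tau>0$ to $c_\ell\|M\|_*/\sqrt K$, where $c_\ell=\int_0^\infty p(u^{-2})\,du=\Theta(\ell)$ by (14). Applying the same argument to $M'$ and using (15) and (1),

$$\|M\|_*-\|M'\|_*\le\frac{C\sqrt K}\ell\operatorname{loc}(M')\le\frac{CK}\ell\|M'\|_*.$$

*Case $\ell<K$.* Define $g(M,\lambda)=\sum_i\min\{\sigma_i(M)^2/\lambda^2,1\}$, whose integral over $\lambda>0$ is $2\|M\|_*$. Set $\lambda=\sqrt K\tau/\ell$ and $a=\sqrt{K/\ell}$. By (14) and (15), $g(M_\tau,\lambda)\le Cg(M'_\tau,\lambda)\le Cg(M',\lambda)$. Hence

$$\mathsf n_M(\lambda/a)\le r(\tau)+a^2g(M_\tau,\lambda)\le r(\tau)+Ca^2g(M',\lambda).$$

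Integrating over $\lambda$ and using (1) gives $a\|M\|_*\le Ca^2\|M'\|_*$.

In both cases $\alpha_D^2-1\le CK/D$.

**Lower bound.** We first construct two laws on $[0,1]$ with the same first $D$ moments. Let $0<\sigma\le1/(6D)$.

For a polynomial $f$ of degree at most $D$ with $f(0)=0$, the function $q(s)=f(s^2)/s$ is an odd polynomial of degree below $2D$. Bernstein's inequality $|q'(s)|\le2D\|q\|_{[-1,1]}/\sqrt{1-s^2}$ gives

$$|q(s)|\le3D|s|\,\|q\|_{[-1,1]}\qquad(|s|\le1/2).$$

In particular, $\|q\|_{[-1,1]}$ is attained on $[1/(6D),1]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on this interval with total variation at most $3D\sigma^2$ such that

$$f(\sigma^2)=\int f(s^2)\,s^{-1}\,d\zeta(s)\quad\text{for all such }f.$$

The measure $s^{-1}|\zeta|$ has mass at most $18D^2\sigma^2\le1$. Let $\sqrt t$ have law $\frac12(\delta_\sigma+s^{-1}\zeta^-)$ and let $\sqrt{t'}$ have law $\frac12s^{-1}\zeta^+$, with the remaining mass of each placed at zero. Then $t,t'$ have the same first $D$ moments, and

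$$\mathbb E\sqrt t\ge\sigma/2,\qquad\mathbb Et=\mathbb Et'\le\mathbb E\sqrt{t'}\le\tfrac32D\sigma^2.\tag{16}$$

Let $K_0$ be the largest power of two not exceeding $K$, and put $\kappa=K_0-1$. Let $H$ be a $K_0\times K_0$ Hadamard matrix. For independent copies $t_1,\dots,t_\kappa$ of $t$, define

$$\pi_i=t_i\prod_{l<i}(1-t_l)\quad(i\le\kappa),\qquad\pi_{K_0}=\prod_{l\le\kappa}(1-t_l),\qquad B=\operatorname{diag}(\sqrt{\pi_i})\,H.$$

The columns of $B$ are unit vectors. Take them as $K_0$ shards and set the other shards to zero. The rows are orthogonal, so $\|B\|_*=\sqrt{K_0}\sum_i\sqrt{\pi_i}$. Define $B'$ from $t'$ in the same way.

An entry of the order-$D$ profile is a product of at most $D$ entries of $B^\top B$. It therefore has degree at most $D$ in each $t_i$. Thus $B$ and $B'$ have the same expected profile. Applying Lemma 2 to direct sums of independent samples and using the law of large numbers gives

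$$\mathbb E\|B\|_*\le\alpha_D\,\mathbb E\|B'\|_*.$$

Put $x=\kappa\sigma$ and $y=\frac32\kappa D\sigma^2$. Independence, (16) and $\sqrt{1-t}\ge1-t$ give

$$\mathbb E\|B\|_*\ge\sqrt{K_0}\,(1-y)(1+x/2),\qquad\mathbb E\|B'\|_*\le\sqrt{K_0}\,(1+y).$$

Choose $\sigma=\frac1{24}\min\{1/D,1/\sqrt{\kappa D}\}$. Then $y\le\min\{x,1\}/16$, so

$$\alpha_D\ge(1-2y)(1+x/2)\ge1+x/4.$$

Finally, $x=\frac1{24}\min\{\kappa/D,\sqrt{\kappa/D}\}$ and $\kappa\ge K/4$. Hence $\alpha_D^2-1\ge x/2+x^2/16\ge cK/D$. ∎
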